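\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}^{\mathrm{s}}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{A Spectral Law for Safe Exploration in Linear Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe learner starts from a small set of actions known to be safe and must enlarge it without making a mistake. We determine how fast this can be done in a linear bandit with loss $\mu^\top x$ and an unobserved constraint $\mu^\top Bx\le c$. Let $\|\mu\|\le S$, and let $\sigma$ be the noise level and $\delta$ the permitted risk. For large $S/c$ and small $\delta$, the optimal number of rounds for learning the safe set is
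\[
\big(\kappa(B)+o(1)\big)\,\frac{4\sigma^2}{c^2}\,\log\frac Sc\,\log\frac1\delta .
\]
Here $\kappa(B)$ is the value of an explicit problem in potential theory on the spectrum of $B$. The previous guarantee for this model was of order $c^{-4}$. If the eigenvalues are distinct, $\kappa(B)$ lies between $\rho^2$ and $e\rho^2$, where $\rho$ is the spectral radius, whatever the dimension and norm of $B$. The optimal algorithm follows a fixed schedule and adapts only the signs of its actions. The lower bound holds for every policy and rests on a sharp multi-point form of Carleman's resolvent inequality. We also derive the resulting upper and lower bounds on regret.
\end{abstract}

\section{Introduction}

In a linear stochastic bandit, a learner repeatedly chooses a vector $x$ and observes the loss $\mu^\top x$ in noise, without knowing $\mu$. When the actions drive a physical system such as a power network, some of them must never be tried, and which ones may also depend on $\mu$. Amani, Alizadeh and Thrampoulidis \cite{AAT} modelled this by a constraint $\mu^\top Bx\le c$ that must hold in every round, although its left side is never observed.

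Initially the learner knows only that $\|\mu\|\le S$, so she can trust only the actions with $\|Bx\|\le c/S$. Everything else depends on how quickly this seed set can be enlarged. The task is circular. To certify $x$, she has to measure the loss in the direction $Bx$. To do that safely at a useful amplitude, she has to measure it in the direction $B^2x$, and so on. The Safe-LUCB algorithm of \cite{AAT} avoids the circle by spending its entire exploration phase in the seed set. Resolving the constraint to a fraction of $c$ in this way takes on the order of $S^2/c^4$ rounds. Lower bounds for arbitrary safe policies were left open there.

In this paper, we find the optimal duration of safe exploration to first order (Theorem \ref{thm:main}). It is of order $c^{-2}\log(S/c)\log(1/\delta)$, and the matrix $B$ enters only through
\begin{equation}\label{eq:intro}
\kappa(B)=\inf_{\nu\ge0}\Big\{\frac12\int_\C|\zeta|^2\,d\nu(\zeta)\;:\;
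\int_\C\log\Big|1-\frac\zeta z\Big|\,d\nu(\zeta)\ge\dim\ker(B-zI)\ \text{ for all }z\ne0\Big\}.
\end{equation}
Thus the safe set can grow exponentially in time, and its best growth rate is set by the eigenvalues of $B$. The norm of $B$ and the shape of the decision set play no part in the leading term. For generic $B$, the leading term is also bounded independently of the dimension $d$. Schemes that enlarge a confidence ellipsoid's information evenly in all directions can be slower by a factor of order $d$.

Both directions of the proof rest on one correspondence. Each action must be justified by earlier ones, so a safe schedule is a strictly triangular, hence nilpotent, matrix that imitates $B$. The length of the schedule is proportional to the squared Frobenius norm of that matrix. Section \ref{sec:alg} turns any such matrix into an algorithm. Section \ref{sec:analysis} finds the smallest possible norm, shows that no policy does better, and derives regret bounds. Section \ref{sec:repeated} shows that the effect of repeated eigenvalues depends on the confidence level. Proofs are in the appendix.

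\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\top$, $A^*$ for the transpose and conjugate transpose. We put $\|x\|_V^2=x^*Vx$ and $\log^+t=\max(\log t,0)$. The standard basis is $(e_k)$, and $dA$ is area measure on $\C$. A left eigenvector of $B$ is a nonzero $\xi\in\C^d$ with $B^\top\xi=\lambda\xi$. The constant $C$ may change from line to line. It may depend on $B$, the decision set, $\sigma$ and fixed tolerances, but never on $c$, $S$, $\delta$ or $T$.

\subsection{Safe set learning problem}

\noindent{\bf Cost model.} In round $t$ the learner picks $x_t$ in a known set $\Dc_0\subset\R^d$ and observes $\ell_t=\mu^\top x_t+\eta_t$. Policies may be adaptive and randomized.

\medskip\noindent{\bf Safety constraint.} A real matrix $B\ne0$ and a number $c>0$ are known. The safe set is
\[
\Ds(\mu)=\{x\in\Dc_0:\mu^\top Bx\le c\}.
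\]
A policy is \emph{$\delta$-safe} if, for every parameter and noise allowed in Section \ref{sec:ass}, all of its actions lie in $\Ds(\mu)$ with probability at least $1-\delta$.

\medskip\noindent{\bf Regret.} Let $x^*$ minimize $\mu^\top x$ over $\Ds(\mu)$. The regret is $R_T=\sum_{t\le T}\mu^\top(x_t-x^*)$, and the safety gap is $\Delta=c-\mu^\top Bx^*$.

\medskip\noindent{\bf Goal.} Given $\alpha\in(0,1)$, the learner must return a set $\Dh$ with
\begin{equation}\label{eq:goal}
(1-\alpha)\,\Ds(\mu)\subseteq\Dh\subseteq\Ds(\mu).
\end{equation}
Let $T^*$ be the least number of rounds in which some policy plays only safe actions and achieves \eqref{eq:goal}, with probability at least $1-\delta$, for every allowed parameter and noise.

\subsection{Related Works}

The closest work is \cite{AAT}. Its exploration phase has length of order $\|B\|^2\beta_T^2/(\lambda_-\Delta^2)$, where $\beta_T$ is a confidence radius and $\lambda_-\le c^2/(S\|B\|)^2$ measures the excitation available in the seed set. Most later work lets the learner observe the constraint in noise and obtains regret of order $\sqrt T$ \cite{MAAT,PGBJ,HTA,SY}, or constrains the reward itself \cite{KB}. The spectral question does not arise in those models. Pacchiano et al.\ \cite{PGBJ} prove a lower bound of order $c^{-2}$ for multi-armed bandits with observed costs. Safe best arm identification with observed constraints is studied in \cite{WWJ,SCBC}, and the expansion of a safe set from a seed is central to \cite{SGBK}. Procaccia et al.\ \cite{PSZ} prove $T^{2/3}$ upper and lower bounds for fairness constraints that, like ours, depend on the reward parameter.

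The first step of our lower bound is a change of measure stopped just before a risky action. It follows sequential testing \cite{Chernoff}, and Saligrama \cite{Sal} develops it for safe control. Exponential growth of precision at a fixed signal-to-noise ratio is familiar from feedback coding \cite{SK}. Limits that depend only on eigenvalues are familiar from data-rate theorems \cite{NE}, although the formula there is different.

On the matrix side, Carleman's inequality \cite{Carleman} gives the case of Lemma \ref{lem:carleman} with one simple eigenvalue, up to lower-order terms. Norm limits of nilpotent operators were described qualitatively in \cite{AFV}. We borrow the idea of studying a non-normal matrix through a Gaussian perturbation from \cite{Sniady}. Lemma \ref{lem:approx} is in the spirit of Hilbert's lemniscate theorem \cite{Ransford}. We have not seen the constant \eqref{eq:intro}, or its connection with safe learning, elsewhere.

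\section{A Safe Ladder Algorithm}\label{sec:alg}

Algorithm \ref{alg} keeps the two-phase form of Safe-LUCB. Its exploration phase leaves the seed set early and uses each measurement to justify larger actions.

\subsection{Model Assumptions}\label{sec:ass}

\begin{assumption}[Subgaussian noise]
Given the past and $x_t$, the noise satisfies $\E\, e^{s\eta_t}\le e^{s^2\sigma^2/2}$ for all $s\in\R$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Boundedness]
We have $\|\mu\|\le S$. The set $\Dc_0$ is compact and convex, lies in the unit ball, and contains the ball of radius $r>0$ about the origin.
\end{assumption}

For $S\le1$ these are the assumptions of \cite{AAT}, with the actions normalized. Put
\[
H=\log\frac Sc,\qquad N=\frac{2\sigma^2}{c^2}\log\frac1\delta,\qquad
T_1=2NH=\frac{4\sigma^2}{c^2}\log\frac Sc\,\log\frac1\delta .
\]

\begin{assumption}[Small seed set]\label{ass:regime}
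In asymptotic statements, $B$, $\Dc_0$ and $\sigma$ are fixed. The triple $(c,S,\delta)$ runs through a sequence with $c\le1$, $H\to\infty$ and $\log(1/\delta)/\log H\to\infty$.
\end{assumption}

One example is a tight safety budget: $S=1$, $c\to0$, and $\delta$ any positive power of $c$. Another is weak prior knowledge: $c$ fixed, $S\to\infty$ and $\delta=1/S$.

\subsection{Pure exploration phase}

A \emph{ladder} is a pair $(X,K)$, where $X=[v_1,\dots,v_n]\in\R^{d\times n}$ and $K\in\R^{n\times n}$ is strictly upper triangular. Its \emph{residual} is $G=BX-XK$. Column by column,
\begin{equation}\label{eq:rung}
Bv_k=\sum_{j<k}K_{jk}v_j+Ge_k .
\end{equation}
So the constraint value at $v_k$ can be predicted from the losses at $v_1,\dots,v_{k-1}$, with bias at most $S\|Ge_k\|$. Define weights $w_k$ and a sample size $N'$ by
\begin{equation}\label{eq:weights}
\sqrt{w_k}=\|Ke_k\|+\frac Sc\|Ge_k\|+\frac{\|v_k\|}r,\qquad
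N'=\frac{2\sigma^2}{c^2}\log\frac{2(n+d)}\delta .
\end{equation}
The algorithm plays $\pm v_k/\sqrt{w_k}$, with the sign that makes the predicted constraint value nonpositive. A violation then requires a prediction error larger than $c$.

\begin{algorithm}[ht]
\caption{Safe Ladder}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a ladder $(X,K)$ with $XX^\top\succ0$, and an accuracy $\alpha$.
\State \textbf{Pure exploration phase:}
\For{$k=1,\dots,n$}
\State If $w_k=0$, set $Y_k=0$ and go to the next $k$.
\State Choose $s_k\in\{-1,1\}$ with $s_k\sum_{j<k}K_{jk}Y_j\le0$.
\State Play $s_kv_k/\sqrt{w_k}$ for $\lceil N'w_k\rceil$ rounds.
\State Set $Y_k$ to $s_k\sqrt{w_k}$ times the average loss in these rounds.
\EndFor
\State Set $\hat\mu=(XX^\top)^{-1}XY$ and $\Dh=\{x\in\Dc_0:\hat\mu^\top Bx\le(1-\alpha/2)c\}$.
\State \textbf{Safe exploration-exploitation phase:} run linear UCB \cite{APS} on $\Dh$.
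\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:safe}
Suppose $XX^\top\succeq m^2I$ with $m>0$. The pure exploration phase lasts at most
\[
n+N'\Big(\|K\|_F+\frac Sc\|G\|_F+\frac{\|X\|_F}r\Big)^2
\]
rounds. With probability at least $1-\delta$, all of its actions are safe and $\|\hat\mu-\mu\|\le c\sqrt d/m$.
\end{lemma}

The proof is in Appendix \ref{app:safe}.

\begin{remark}
The simplest ladder plays a Krylov sequence backwards. For a unit vector $x$, take
\[
b=\sqrt e\,\|B\|,\qquad n=\lceil2H\rceil,\qquad v_k=(B/b)^{n-k}x .
\]
Then $Bv_k=bv_{k-1}$ for $k\ge2$, and $\|Bv_1\|\le be^{-H}$. This ladder reaches $x$ with $\|K\|_F^2\le2e\|B\|^2H$, in any dimension. Optimal ladders reach all directions together and use many earlier columns in each prediction.
\end{remark}

\subsection{Safe exploration-exploitation phase}

Suppose that
\begin{equation}\label{eq:accuracy}
\|B^\top(\hat\mu-\mu)\|\le\alpha c/2 .
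\end{equation}
Then every point of $\Dh$ is safe, and $\Dh$ contains every $x\in\Dc_0$ with $\mu^\top Bx\le(1-\alpha)c$. In particular \eqref{eq:goal} holds, and $x^*\in\Dh$ whenever $\Delta\ge\alpha c$. The second phase is therefore an ordinary linear bandit on a fixed decision set.

\section{Analysis of Safe Exploration}\label{sec:analysis}

\subsection{The spectral cost of safety}

For a finite positive measure $\nu$ on $\C$ with finite second moment, define
\[
u_\nu(z)=\int\log|1-\zeta/z|\,d\nu(\zeta),\qquad z\ne0 .
\]
For a finitely supported function $g:\C\setminus\{0\}\to\{0,1,2,\dots\}$, define
\[
\kappa(g)=\inf\Big\{\tfrac12\textstyle\int|\zeta|^2d\nu\;:\;u_\nu\ge g\text{ on }\C\setminus\{0\}\Big\}.
\]
With $g_B(z)=\dim_\C\ker(B-zI)$ for $z\ne0$, we write
\[
\kappa(B)=\kappa(g_B),\qquad \kappa_1(B)=\kappa(\min(g_B,1)).
\]

\begin{theorem}[The spectral law]\label{thm:main}
Fix $\alpha\in(0,1)$. Suppose that every nonzero eigenvalue of $B$ has a one-dimensional eigenspace, or that $\log(1/\delta)/H\to\infty$. Then
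\[
T^*=\big(\kappa(B)+o(1)\big)\,\frac{4\sigma^2}{c^2}\,\log\frac Sc\,\log\frac1\delta .
\]
\end{theorem}

The program has a direct interpretation. The value $u_\nu(z)$ is the logarithmic amplification that a schedule gives to a mode with eigenvalue $z$. The objective equals $\frac1\pi\int u_\nu\,dA$, by \eqref{eq:area} below. So a schedule pays for the amplification it offers over the whole complex plane. Since $u_\nu$ is subharmonic away from $0$, it cannot be large at one eigenvalue without being large on average over a disc around it. Other eigenvalues in that disc may then be served at no extra cost.

\begin{proposition}\label{prop:values}
Let $\rho$ be the spectral radius of $B$.
\begin{enumerate}
\item[(i)] $\max_z g_B(z)|z|^2\le\kappa(B)\le e\rho^2\max_zg_B(z)$, and $\rho^2\le\kappa_1(B)\le e\rho^2$.
\item[(ii)] If the spectrum is real, then $\kappa_1(B)=\rho_+^2+\rho_-^2$, where $[-\rho_-,\rho_+]$ is the smallest interval containing the spectrum and $0$.
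\item[(iii)] $\kappa(I_d)=d$.
\item[(iv)] If $B$ shifts $d\ge2$ coordinates cyclically, then $(1/e+2/d)^{-1}\le\kappa(B)\le e$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:potential}. Parts (iii) and (iv) compare two orthogonal matrices. For $B=I_d$, the learner observes her own constraint value. For the cyclic shift she does not, and yet at high confidence she learns the safe set about $d/e$ times faster.

\subsection{Learning the safe set}

By Lemma \ref{lem:safe}, we need a ladder whose residual is of order $e^{-H}$ and whose matrix $K$ is as small as possible.

\begin{theorem}[Optimal ladders]\label{thm:ladder}
For every $\gamma>0$ there are $C$ and $H_0\ge1$ such that, for every $H\ge H_0$, some ladder satisfies
\[
n\le CH,\quad XX^\top\succeq I,\quad\|X\|_F\le C,\quad\|G\|_F\le Ce^{-H},\quad
\|K\|_F^2\le(2\kappa(B)+\gamma)H .
\]
\end{theorem}

The construction is in Appendix \ref{app:ladder}. It starts from a diagonal matrix whose entries are distributed like a near-optimal $\nu$, and makes it nilpotent by a rank-one correction of bounded norm.

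\begin{corollary}\label{cor:estimate}
For every $\gamma>0$ there are $C$ and $H_0$ with the following property. Let $c,S>0$, $\delta\in(0,1)$, $\beta\in(0,1]$, and let $H'\ge\max(H_0,\log(S/c))$. With probability at least $1-\delta$, a suitable ladder is run safely and gives $\|\hat\mu-\mu\|\le\beta c$. The number of rounds is at most
\[
CH'+\frac{2\sigma^2}{c^2}\Big((2\kappa(B)+\gamma)H'+\frac C{\beta^2}\Big)\log\frac{CH'}\delta .
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:ladder} with $\gamma/2$ and $H'$, multiply $X$ by $\sqrt d/\beta$, and apply Lemma \ref{lem:safe}. The last two terms in the bracket of that lemma are at most $C/\beta$.
\end{proof}

The choice $\beta=\alpha/(2+2\|B\|)$ gives \eqref{eq:accuracy}. Under Assumption \ref{ass:regime} we have $N\to\infty$ and $\log(CH/\delta)\sim\log(1/\delta)$. Hence, for every $B$,
\begin{equation}\label{eq:upper}
T^*\le(\kappa(B)+o(1))\,T_1 .
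\end{equation}

\begin{remark}
Growing evenly in all directions is not optimal. Let $V$ be the regularized Gram matrix divided by $N$. Suppose a phase raises $V$ to at least $(1+s)V$, using only actions with $\|Bx\|_{V^{-1}}\le1$. Taking traces and using Schur's inequality, its length is at least
\[
sN\|V^{-1/2}BV^{1/2}\|_F^2\ge N\log(1+s)\sum_i|\lambda_i(B)|^2 .
\]
If the factors $1+s$ multiply to $e^{2H}$, the phases take at least $T_1\sum_i|\lambda_i(B)|^2$ rounds in total. For the cyclic shift this is $dT_1$, while $(e+o(1))T_1$ rounds suffice.
\end{remark}

\subsection{General lower bound}

The converse has an algebraic part and a statistical part. The algebraic part says that a nilpotent matrix can imitate a given spectrum only if it is large.

\begin{lemma}[Multi-point Carleman inequality]\label{lem:carleman}
Let $K$ be a nilpotent complex matrix of any size, let $\eps>0$, and let $\sum_zg(z)\le d$. Suppose that $zI-K$ has at least $g(z)$ singular values not exceeding $\eps$, for every $z\ne0$. Then
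\[
\|K\|_F^2\ge2\kappa(g)\Big(\log\frac1\eps-1\Big)-d^2 .
\]
\end{lemma}

The statistical part shows that the actions of any safe policy give rise to such a matrix. For each nonzero eigenvalue $\lambda$, fix a unit left eigenvector $\xi_\lambda$, with $\xi_{\bar\lambda}=\overline{\xi_\lambda}$.

\begin{theorem}[Speed limit]\label{thm:lower}
Suppose $B$ is not nilpotent, $B^\top\mu=0$, $\|\mu\|\le S/2$, and the noise is i.i.d.\ Gaussian with variance $\sigma^2$. Fix $0<\tau<\tau'<1$. For every $\delta$-safe policy, the following hold with probability $1-o(1)$, uniformly over the policy and $\mu$.
\begin{enumerate}
\item[(a)] For some eigenvalue $\lambda\ne0$, we have $|\xi_\lambda^\top x_t|\le(c/S)^{1-\tau'}$ for all $t\le\tau\kappa_1(B)T_1$.
\item[(b)] If $\log(1/\delta)/H\to\infty$, then for some unit left eigenvector $\xi$, we have $|\xi^\top x_t|\le(c/S)^{1-\tau'}$ for all $t\le\tau\kappa(B)T_1$.
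\end{enumerate}
\end{theorem}

In these instances every action is safe. The learner is nevertheless confined to a slab of vanishing width until the critical time. Taking $\mu=0$ gives the lower bound in Theorem \ref{thm:main}. The proofs are in Appendix \ref{app:lower}.

\subsection{Regret bounds}

For non-nilpotent $B$ and $\mu$ with $B^\top\mu=0$, define the per-round cost of leaving one mode unused:
\[
\chi(\mu)=\min\{\mu^\top(x-x^*):x\in\Dc_0,\ \xi_\lambda^\top x=0\text{ for some eigenvalue }\lambda\ne0\}.
\]

\begin{theorem}[Regret]\label{thm:regret}
Let $S=1$ and fix $\gamma>0$.
\begin{enumerate}
\item[(a)] There is $C$ such that the following holds far enough along the sequence in Assumption \ref{ass:regime}. For each $\alpha\in(0,1)$ there is a ladder such that, for every $\mu$ and $T$, with probability at least $1-2\delta$, Algorithm \ref{alg} is safe and
\[
R_T\le\big(\kappa(B)|\mu^\top x^*|+\gamma\big)T_1+\frac{C\log(1/\delta)}{\alpha^2c^2}
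+\alpha T\,\mathbf 1\{\Delta<\alpha c\}+C\sqrt T\log\frac{2T}\delta .
\]
\item[(b)] Fix an instance as in Theorem \ref{thm:lower}. With probability $1-o(1)$, every $\delta$-safe policy has $R_T\ge(\kappa_1(B)\chi(\mu)-\gamma)T_1$ for all $T\ge\kappa_1(B)T_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:regret}. We compare with \cite{AAT}, ignoring logarithms. For a known gap $0<\Delta\le c$, the start-up cost falls from $c^{-2}\Delta^{-2}$ to $c^{-2}+\Delta^{-2}$. For $\Delta=0$, optimizing $\alpha$ gives $c^{-2}+c^{-2/3}T^{2/3}$ in place of $c^{-4/3}T^{2/3}$.

Part (b) shows that a term of order $T_1$ is necessary. When $\kappa=\kappa_1$, its coefficient in (a) cannot be lowered uniformly over decision sets. Indeed, take $\mu\ne0$ as in (b) and a unit vector $x^\circ$ with $\mu^\top x^\circ<0$ and all $\xi_\lambda^\top x^\circ\ne0$. Let $\Dc_0$ be the convex hull of $x^\circ$ and the ball of radius $r$. The points in the definition of $\chi(\mu)$ then have norm $O(r)$, so $\chi(\mu)/|\mu^\top x^*|\to1$ as $r\to0$.

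\section{Repeated Eigenvalues}\label{sec:repeated}

When an eigenspace has dimension above one, Theorem \ref{thm:main} requires a very small $\delta$. Some such condition is necessary. At moderate confidence, a learner can examine one random direction first. Either that direction reveals a large safety margin, or it shows that $B^\top\mu$ is small. In both cases the remaining work is negligible, and the multiplicities disappear from the answer.

\begin{theorem}\label{thm:moderate}
Fix $\alpha\in(0,1)$. For every $B$,
\[
\kappa_1(B)-o(1)\le T^*/T_1\le\kappa(B)+o(1).
\]
If $\log(1/\delta)/H\to0$, then $T^*=(\kappa_1(B)+o(1))T_1$.
\end{theorem}

The proof is in Appendix \ref{app:moderate}. For $B=I_d$, the ratio $T^*/T_1$ therefore tends to $1$ when $\log(1/\delta)\ll H$ and to $d$ when $\log(1/\delta)\gg H$.

\section{Conclusions}

We have determined the optimal rate at which a safe set can be learned under an unobserved linear constraint. The rate is a function of the spectrum of $B$, and a fixed schedule with adaptive signs attains it in the setting of Theorem \ref{thm:main}. The same quantity governs the start-up term of the regret.

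The results have limits. The dimension and $B$ are held fixed, and the lower-order terms depend on them and can be large. The exact constant remains open when an eigenspace has dimension above one and $\log(1/\delta)$ is of the same order as $H$. Our lower bounds concern the start-up cost and say nothing about the $T^{2/3}$ term for $\Delta=0$. It would be interesting to find the analogue of $\kappa$ for several constraints with non-commuting matrices.

\appendix

\section{Proof of Lemma \ref{lem:safe}}\label{app:safe}

By \eqref{eq:weights}, every action has norm at most $r$ and so lies in $\Dc_0$. The phase lasts at most $n+N'\sum_kw_k$ rounds. Minkowski's inequality gives the stated length.

Write $Y_k=\mu^\top v_k+\bar\eta_k$. The sign $s_k$ is determined before block $k$ starts. So, given the earlier blocks, $\bar\eta_k$ is subgaussian with variance proxy at most $\sigma^2/N'$. For every deterministic $a\in\R^n$, it follows that
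\[
\Pr\big(|a^\top\bar\eta|>c\|a\|\big)\le2\exp\Big(-\frac{c^2N'}{2\sigma^2}\Big)=\frac\delta{n+d}.
\]
Apply this to the $n$ columns of $K$ and the $d$ rows of $(XX^\top)^{-1}X$. With probability at least $1-\delta$, none of these deviations occurs. Then \eqref{eq:rung} and the choice of $s_k$ give
\[
s_k\mu^\top Bv_k=s_k\sum_{j<k}K_{jk}(Y_j-\bar\eta_j)+s_k\mu^\top Ge_k
\le c\|Ke_k\|+S\|Ge_k\|\le c\sqrt{w_k}.
\]
Hence every action is safe. Finally, $\hat\mu-\mu=(XX^\top)^{-1}X\bar\eta$, and each row of $(XX^\top)^{-1}X$ has norm at most $1/m$. So each coordinate of the error is at most $c/m$ in absolute value. \qed

\section{Potentials and Proof of Proposition \ref{prop:values}}\label{app:potential}

We use Jensen's formula in the form
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|a+be^{is}|\,ds=\log\max(|a|,|b|).
\end{equation}

\paragraph{The area identity.} By \eqref{eq:jensen}, the mean of $u_\nu$ over the circle $|z|=t$ is $\int\log^+(|\zeta|/t)\,d\nu$. Fubini's theorem applies because $\log|1-\zeta/z|\le|\zeta|/t$. Integrating against $2\pi t\,dt$ gives, whenever $u_\nu\ge0$,
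\begin{equation}\label{eq:area}
\frac1\pi\int_\C u_\nu\,dA=\frac12\int|\zeta|^2\,d\nu .
\end{equation}

\paragraph{Profiles.} A \emph{profile} is a real polynomial $\phi$ in $1/z$, of degree $m\ge1$, such that $0<\phi(\infty)<1$ and $\phi'$ has no zero on $\Gamma=\{z:|\phi(z)|=1\}$. The set $\Gamma$ is compact and avoids $0$. For $|\omega|=1$, the equation $\phi(\zeta)=\omega$ has $m$ distinct roots, and
\[
\prod_{\phi(\zeta)=\omega}\Big(1-\frac\zeta z\Big)=\frac{\omega-\phi(z)}{\omega-\phi(\infty)} .
\]
Let $\nu_\phi$ be the counting measure of these roots, averaged over uniform $\omega$. By \eqref{eq:jensen} and \eqref{eq:area},
\begin{equation}\label{eq:profile}
u_{\nu_\phi}=\log^+|\phi|,\qquad\int|\zeta|^2d\nu_\phi=\frac2\pi\int\log^+|\phi|\,dA .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:values}]
We may assume $\rho>0$, since otherwise $\nu=0$ is feasible.

(i) Each function $z\mapsto\log|1-\zeta/z|$ is subharmonic away from $0$. If $u_\nu\ge g$, the sub-mean inequality gives
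\begin{equation}\label{eq:disc}
\frac1\pi\int_{|z-\lambda|<|\lambda|}u_\nu\,dA\ge g(\lambda)|\lambda|^2 .
\end{equation}
With \eqref{eq:area}, this proves the lower bounds. For the upper bounds, spread mass $2\max g$ uniformly on the circle of radius $\sqrt e\rho$. Then $u_\nu(z)=2(\max g)\log^+(\sqrt e\rho/|z|)$. This is feasible and has cost $e\rho^2\max g$.

(ii) The discs in \eqref{eq:disc} around $\rho_+$ and $-\rho_-$ are disjoint, which proves the lower bound. If $\rho_+>0$, take $s>0$, $b=1+s/(2\rho_+)$ and $\phi(z)=(1+s/z)/b$. The root of $\phi=\omega$ is $s/(b\omega-1)$, so $\int|\zeta|^2d\nu_\phi=s^2/(b^2-1)$. The potential of $\nu_\phi/\log\phi(\rho_+)$ is nonnegative, and it is at least $1$ on $(0,\rho_+]$. Its cost is
\[
\frac{s^2}{2(b^2-1)\log\phi(\rho_+)}\longrightarrow\rho_+^2\qquad(s\to0).
\]
Adding the reflected construction for $\rho_-$ proves the upper bound.

(iii) Use \eqref{eq:disc}, and $d$ times the measure in (ii) with $\rho_+=1$.

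(iv) Sum the constraints over the $d$-th roots of unity to get $d\le\int\log|1-\zeta^d|\,d\nu$. For $t\ge0$ and $d\ge2$,
\[
\log(1+t^d)\le t^2+d\log^+t\le\Big(1+\frac d{2e}\Big)t^2 .
\]
This gives the lower bound. The upper bound follows from (i).
\end{proof}

\section{Proof of Theorem \ref{thm:ladder}}\label{app:ladder}

A real nilpotent matrix is strictly upper triangular in an orthonormal basis adapted to the kernels of its powers. A unitary change $(X,K)\mapsto(XU,U^*KU)$ preserves $XX^*$, $GG^*$ and $\|K\|_F$. It therefore suffices to construct a real pair $(X,K)$ with $K$ nilpotent. If $B$ is nilpotent, $(I,B)$ works. Assume from now on that it is not, and write $g=g_B$ and $\kappa=\kappa(B)$.

\subsection{Approximation by a profile}

\begin{lemma}\label{lem:approx}
For every $\gamma>0$ there are a profile $\phi$ and a number $a>0$ such that
\[
a\log|\phi(\lambda)|>g(\lambda)\ \text{ at each nonzero eigenvalue }\lambda,
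\qquad\frac a\pi\int\log^+|\phi|\,dA\le\kappa+\gamma .
\]
\end{lemma}

\begin{proof}
Fix $s\in(0,1/3)$ and a feasible $\nu$ of cost at most $\kappa+s$. Since $g(\bar z)=g(z)$, we may take $\nu$ invariant under conjugation. Let $m_0$ be its mass. Draw $\omega_1,\dots,\omega_k$ independently from $\nu/m_0$, and put
\[
\psi(z)=\prod_{l=1}^k\Big(1-\frac{\omega_l}z\Big)\Big(1-\frac{\bar\omega_l}z\Big),
\qquad a_0=\frac{m_0}{2k},\qquad\hat u=a_0\log|\psi| .
\]
For each $z\ne0$, $\hat u(z)$ is an average of $k$ i.i.d.\ integrable variables with mean $u_\nu(z)$. Let $L=(1+\int|\zeta|\,d\nu)/s$. The following hold with probability tending to one as $k\to\infty$.
\begin{itemize}
\item $\hat u(\lambda)>g(\lambda)-s$ at each nonzero eigenvalue, by the law of large numbers.
\item $\hat u(z)\le s$ for $|z|\ge L$, because $\hat u(z)\le\frac{m_0}{k|z|}\sum_l|\omega_l|$.
\item $\frac1\pi\int_{|z|\le L}|\hat u-u_\nu|\,dA\le s$. Indeed $\int_{|z|\le L}\log^2|1-\zeta/z|\,dA\le C(1+|\zeta|)$, so the variance of $\hat u$, integrated over this disc, is $O(1/k)$.
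\end{itemize}
Fix such a sample. The function $\psi$ has finitely many critical values. So we can choose $t\in[s,2s]$ such that $\phi=e^{-t/a_0}\psi$ has no critical value of modulus one. Then $\phi$ is a profile and $a_0\log|\phi|=\hat u-t$. Hence
\[
a_0\log|\phi(\lambda)|>(1-3s)g(\lambda),\qquad
\frac{a_0}\pi\int\log^+|\phi|\,dA\le\kappa+2s,
\]
where the second bound uses \eqref{eq:area}. Take $a=a_0/(1-3s)$ with $s$ small enough.
\end{proof}

Fix $\phi$ and $a$ from Lemma \ref{lem:approx}, applied with $\gamma/4$. Constants below may depend on them, and $H$ is large. Put $p=d!$ and $M=\lceil aH/p\rceil$.

\subsection{A nilpotent matrix that is almost diagonal}

Let $\zeta_1,\dots,\zeta_q$, with $q=mM$, be the solutions of $\phi^M=1$. They are simple and lie on $\Gamma$, which does not meet the spectrum of $B$. By convergence of Riemann sums over $\omega$,
\begin{equation}\label{eq:weak}
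\frac1M\sum_jf(\zeta_j)\longrightarrow\int f\,d\nu_\phi\qquad\text{for every continuous }f\text{ on }\Gamma .
\end{equation}
Define
\[
F(z)=\frac{1-\phi(\infty)^M}{1-\phi(z)^M}=\frac{z^q}{\prod_j(z-\zeta_j)}
=1+\sum_j\frac{b_j}{z-\zeta_j}.
\]
The residues satisfy $|b_j|\le1/(M|\phi'(\zeta_j)|)\le C/M$. Let $\mathbf 1\in\R^q$ be the all-ones vector, and set
\[
K^\circ=\operatorname{diag}(\zeta_1,\dots,\zeta_q)-b\mathbf 1^\top .
\]
The matrix determinant lemma gives $\det(zI-K^\circ)=F(z)\prod_j(z-\zeta_j)=z^q$. So $K^\circ$ is nilpotent. Also $\|b\mathbf 1^\top\|_F\le Cq/M\le C$. By \eqref{eq:profile} and \eqref{eq:weak},
\begin{equation}\label{eq:stagecost}
\|K^\circ\|_F^2\le M\Big(\int|\zeta|^2d\nu_\phi+o(1)\Big)
\le\Big(2\kappa+\frac\gamma2+o(1)\Big)\frac Hp .
\end{equation}

For $y\in\R^d$, let $X(y)$ have columns $q^{-1/2}(B-\zeta_jI)^{-1}y$. Then
\begin{equation}\label{eq:sylvester}
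BX(y)-X(y)K^\circ=q^{-1/2}\Big(y+\sum_jb_j(B-\zeta_jI)^{-1}y\Big)\mathbf 1^\top
=q^{-1/2}F(B)\,y\,\mathbf 1^\top .
\end{equation}
Since $\phi$ is real, conjugate roots have conjugate residues and conjugate columns. Form an orthonormal basis from $e_j$ for each real root, and from $(e_j+e_{j'})/\sqrt2$ and $i(e_j-e_{j'})/\sqrt2$ for each conjugate pair. In this basis $X(y)$ and $K^\circ$ are both real. We use this basis when assembling the ladder.

\subsection{One stage of amplification}

The real Jordan decomposition gives a direct sum of $B$-invariant subspaces
\[
\R^d=\Ec_0\oplus\Ec_1\oplus\dots\oplus\Ec_J,\qquad\Ec_0=\ker B^d .
\]
For $i\ge1$, the space $\Ec_i$ is spanned by the iterates $B^ky_i$ of one vector $y_i$, and $B$ has spectrum $\{\lambda_i,\bar\lambda_i\}$ on it. Exactly $g(\lambda)$ of these blocks have spectrum $\{\lambda,\bar\lambda\}$. Let $\Pi_i$ be the orthogonal projector onto $\Ec_i$.

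Give each block $i\ge1$ a height $h_i$, initially $-H$. We run $p$ stages. In each stage, exactly one block is \emph{active} for each set $\{\lambda,\bar\lambda\}$, and its height rises to $h_i'=h_i+g(\lambda_i)H/p$. Block $i$ is active in $p/g(\lambda_i)$ stages, so all heights end at $0$.

Consider a stage with active set $\mathcal I$. Put $y=\sum_{i\in\mathcal I}e^{h_i'}y_i$ and $X^\circ=X(y)$, and let $G^\circ$ be the residual \eqref{eq:sylvester}. Since all heights are at most $0$, we have $\|X^\circ\|_F\le C$. We claim that
\begin{equation}\label{eq:stage}
G^\circ G^{\circ*}\preceq C\sum_{i\in\mathcal I}e^{2h_i}\Pi_i,\qquad
X^\circ X^{\circ*}\succeq C^{-1}\sum_{i\in\mathcal I}e^{2h_i'}\Pi_i .
\end{equation}

For the first inequality, choose small fixed closed discs around $\lambda_i$ and $\bar\lambda_i$ on which $a\log|\phi|\ge g(\lambda_i)$. On them $|\phi|^M\ge e^{h_i'-h_i}\ge2$. So $F$ is holomorphic there and $|F|\le2e^{h_i-h_i'}$. Cauchy's formula for $F(B|_{\Ec_i})$ gives $\|e^{h_i'}F(B)y_i\|\le Ce^{h_i}$. This vector lies in $\Ec_i$, and $G^\circ G^{\circ*}=(F(B)y)(F(B)y)^\top$. The first inequality follows by Cauchy--Schwarz.

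For the second, consider the quadratic form on tuples $(\theta_i)\in\prod_{i\in\mathcal I}\Ec_i$ given by
\[
Q_M\big((\theta_i)\big)=\frac1q\sum_j|f(\zeta_j)|^2,\qquad
f(z)=\sum_{i\in\mathcal I}\theta_i^\top(B-zI)^{-1}y_i .
\]
By \eqref{eq:weak}, it converges to the form $m^{-1}\int|f|^2d\nu_\phi$. Suppose this limit is zero. The support of $\nu_\phi$ is infinite, so the rational function $f$ vanishes identically. Its summands have disjoint sets of poles and vanish at infinity, so each summand is zero. Thus $\theta_i\perp B^ky_i$ for all $k$, which forces $\theta_i=0$.

The limit form is therefore positive definite, and $Q_M\ge C^{-1}\sum_i\|\theta_i\|^2$ for large $M$. For $\theta\in\R^d$ we have $\theta^\top X^\circ X^{\circ*}\theta=Q_M\big((e^{h_i'}\Pi_i\theta)\big)$. This proves \eqref{eq:stage}.

\subsection{Completing the proof of Theorem \ref{thm:ladder}}

Let the columns of $X_0$ be an orthonormal basis of $\Ec_0$, and put $K_0=X_0^\top BX_0$. This matrix is nilpotent, and the pair has zero residual. For $l=1,\dots,p$, let $(X_l,K_l)$ be the real pair of stage $l$, with residual $G_l$.

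Put $A_l=[e^{-H}I,X_0,\dots,X_{l-1}]$. At the start of stage $l$, each height either equals $-H$ or was produced by an earlier stage. So \eqref{eq:stage} gives $G_lG_l^\top\preceq CA_lA_l^\top$. The matrix $Z_l=A_l^\top(A_lA_l^\top)^{-1}G_l$ then satisfies $A_lZ_l=G_l$ and $\|Z_l\|_F\le C$. Splitting it into blocks gives
\[
BX_l=X_lK_l+\sum_{k<l}X_kZ_{kl}+e^{-H}Z_l' .
\]
Let $X=[X_0,\dots,X_p]$. Let $K$ be block upper triangular, with diagonal blocks $K_l$ and off-diagonal blocks $Z_{kl}$. Then $K$ is nilpotent, $n\le CH$, $\|X\|_F\le C$ and $\|BX-XK\|_F\le Ce^{-H}$. By \eqref{eq:stagecost}, $\|K\|_F^2\le(2\kappa+\gamma)H$ for large $H$.

All heights end at $0$, so $XX^\top\succeq C^{-1}\sum_{i\ge0}\Pi_i$. The right side is a fixed positive definite matrix. Multiplying $X$ by a constant finishes the proof. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:carleman}}

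We may assume $\eps<1/e$. By adding a zero block to $K$, we may also assume that its size $n$ is at least $d$.

Choose $P,Q\in\C^{n\times d}$ with orthonormal columns as follows. For each $z$ in the support of $g$, the range of $P$ contains the top $g(z)$ left singular vectors of $(zI-K)^{-1}$, and the range of $Q$ contains the corresponding right singular vectors. Then
\[
\Phi(z)=P^*(zI-K)^{-1}Q
\]
has at least $g(z)$ singular values of size at least $1/\eps$.

Let $U$ be a $d\times d$ matrix of independent standard complex Gaussians. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $K+QUP^*$, and let $\nu$ be their expected counting measure. By Schur's inequality,
\begin{equation}\label{eq:schur}
\int|\zeta|^2d\nu\le\E\|K+QUP^*\|_F^2=\|K\|_F^2+d^2 .
\end{equation}
Since $\det(zI-K)=z^n$,
\[
\prod_j\Big(1-\frac{\zeta_j}z\Big)=\frac{\det(zI-K-QUP^*)}{\det(zI-K)}=\det(I-U\Phi(z)).
\]
Fix $z\ne0$, and let $s_1\ge\dots\ge s_d$ be the singular values of $\Phi(z)$. The law of $U$ is invariant under unitary multiplication on either side. Hence
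\[
u_\nu(z)=\E\log\big|\det\big(I-U\operatorname{diag}(s_1,\dots,s_d)\big)\big| .
\]
The $j$-th column of this matrix is $e_j-s_jUe_j$. The determinant is linear in that column, and $Ue_j$ is independent of the other columns and invariant under a phase rotation. By \eqref{eq:jensen}, replacing the column by either $e_j$ or $-s_jUe_j$ cannot increase the expectation.

Let $k=g(z)$. One column at a time, make the second replacement for $j\le k$ and the first for $j>k$. With $U_k$ the leading $k\times k$ block of $U$, we obtain
\[
u_\nu(z)\ge\sum_{j\le k}\log s_j+\E\log|\det U_k|\ge k\Big(\log\frac1\eps-1\Big).
\]
The last step uses Gram--Schmidt, which gives $\E\log|\det U_k|\ge k\,\E\log|U_{11}|\ge-k$. For $k=0$ the bound reads $u_\nu(z)\ge0$. So $\nu/(\log(1/\eps)-1)$ is feasible for $\kappa(g)$, and \eqref{eq:schur} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

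We treat both parts together. In case (a), let $W$ be the span of the real and imaginary parts of the vectors $\xi_\lambda$, and let $g=\min(g_B,1)$. In case (b), let $W=\R^d$ and $g=g_B$. In both cases $W$ is invariant under $B^\top$. For $\lambda\ne0$, the $\lambda$-eigenspace $\mathcal Y_\lambda$ of $B^\top$ in the complexification of $W$ has dimension $g(\lambda)$. Also $\kappa(g)>0$, by Proposition \ref{prop:values}.

Choose $\gamma\in(0,1/3)$ such that $b=(1-3\gamma)^{-1}$ satisfies $b^2\tau<\tau'$. Put
\[
n=\lfloor\tau\kappa(g)T_1\rfloor,\qquad\eps=\frac{2c}S,\qquad
V_t=\eps^2I+\frac1N\sum_{s<t}x_sx_s^\top .
\]
Note that $n/N\le2\tau\kappa(g)H$.

\paragraph{Step 1: one alternative.} For fixed $\theta\in W$, let $E_\theta$ be the event that some $t\le n$ has
\[
\|\theta\|_{V_t}\le1-\gamma\quad\text{and}\quad\theta^\top Bx_t>1 .
\]
We claim that
\begin{equation}\label{eq:one}
\Pr{}_\mu(E_\theta)\le2\delta^{\gamma^2/16}.
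\end{equation}
The event is empty unless $\|\theta\|\le1/\eps$. In that case $\mu'=\mu+c\theta$ has norm at most $S$. Since $B^\top\mu=0$, the event implies a violation under $\mu'$. So $\Pr_{\mu'}(E_\theta)\le\delta$.

Consider the record up to and including the choice of $x_t$. Its likelihood ratio of $\mu'$ against $\mu$ is $\exp(M_t-I_t)$, where
\[
M_t=\frac c{\sigma^2}\sum_{s<t}(\theta^\top x_s)(\ell_s-\mu^\top x_s),\qquad
I_t=\frac{c^2}{2\sigma^2}\sum_{s<t}(\theta^\top x_s)^2 .
\]
Let $t_0$ be the first time that witnesses $E_\theta$, and put $\Lambda=\log(1/\delta)$. On $E_\theta$, the definition of $N$ gives $I_{t_0}\le(1-\gamma)\Lambda$. A change of measure yields
\[
\Pr{}_\mu\big(E_\theta,\ M_{t_0}\ge-\gamma\Lambda/2\big)\le\delta\,e^{(1-\gamma/2)\Lambda}=\delta^{\gamma/2}.
\]
Under $\mu$, the process $\exp(-\gamma M_t/4-\gamma^2I_t/16)$ is a nonnegative martingale with mean one. On the rest of $E_\theta$, it exceeds $e^{\gamma^2\Lambda/16}$ at time $t_0$. The maximal inequality now proves \eqref{eq:one}.

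\paragraph{Step 2: a net of alternatives.} Call a symmetric matrix $V$ \emph{regular} if
\[
\eps^2I\preceq V\preceq H^2I\quad\text{and}\quad
\|B^\top\theta\|_V\le H\|\theta\|_V\ \text{ for all }\theta\in W .
\]
We construct a deterministic finite set $\Nc\subset W$ with $\log|\Nc|=o(\log(1/\delta))$ and the following property. For every regular $V$, each $\theta\in W$ with $\|\theta\|_V\le1$ is within $V$-distance $\gamma$ of a point of $\Nc$.

In case (b), take a Euclidean $(\gamma/H)$-net of the ball of radius $1/\eps$. Then $\log|\Nc|=O(H)$, which suffices.

In case (a), $B^\top$ has simple eigenvalues on $W$. So $W=\bigoplus_iW_i$, where each $W_i$ is an eigenline or an invariant plane with no real eigenvector. Write $\theta=\sum_i\theta_i$ accordingly, and fix unit vectors $f_i\in W_i$.

Each projection $\theta\mapsto\theta_i$ is a fixed polynomial in $B^\top$ of degree less than $d$. Regularity therefore gives $\|\theta_i\|_V\le CH^{d-1}\|\theta\|_V$. Next, any unit vector of $W_i$ is sent to any other by a map $a_0I+a_1B^\top$ with $|a_0|,|a_1|\le C$. For a plane this follows by compactness, since $f$ and $B^\top f$ form a basis for every unit $f\in W_i$. So $\|\theta_i\|_V$ is within a factor $CH$ of $\|f_i\|_V\|\theta_i\|$.

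It follows that $\|\theta\|_V$ is within a factor $L=CH^d$ of the norm
\[
|\theta|_k=\max_i2^{k_i}\|\theta_i\|,\qquad k_i=\lfloor\log_2\|f_i\|_V\rfloor .
\]
Since $\eps\le\|f_i\|_V\le H$, there are at most $(CH)^d$ possible vectors $k$. For each, take a $(\gamma/L)$-net of the ball of radius $L$ in the norm $|\cdot|_k$. The union $\Nc$ of these nets has the required property, and $\log|\Nc|=O(\log H)$. This suffices by Assumption \ref{ass:regime}.

By \eqref{eq:one}, with probability $1-o(1)$ none of the events $E_\theta$, $\theta\in\Nc$, occurs. We work on this event, with $H$ large.

\paragraph{Step 3: every action is certified.} We show by induction on $t\le n$ that
\begin{equation}\label{eq:certified}
|\theta^\top Bx_t|\le b\|\theta\|_{V_t}\qquad\text{for all }\theta\in W .
\end{equation}
Suppose this holds at all earlier times. For $\theta\in W$,
\[
\|B^\top\theta\|_{V_t}^2=\eps^2\|B^\top\theta\|^2+\frac1N\sum_{s<t}(\theta^\top Bx_s)^2
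\le\Big(\|B\|^2+\frac{b^2n}N\Big)\|\theta\|_{V_t}^2\le H^2\|\theta\|_{V_t}^2 .
\]
Also $V_t\preceq(\eps^2+n/N)I\preceq H^2I$. So $V_t$ is regular.

Let $b_t$ be the maximum of $\theta^\top Bx_t$ over the unit $V_t$-ball of $W$, attained at $\theta_*$. Choose $\theta\in\Nc$ within $V_t$-distance $\gamma$ of $(1-2\gamma)\theta_*$. Then $\|\theta\|_{V_t}\le1-\gamma$ and $\theta^\top Bx_t\ge(1-3\gamma)b_t$. Since $E_\theta$ does not occur, $b_t\le b$. This proves \eqref{eq:certified}. Taking real and imaginary parts extends it to the complexification of $W$.

\paragraph{Step 4: the actions form a ladder.} Put $v_t=x_t/\sqrt N$ and $X=[v_1,\dots,v_n]$. The number $\|\theta\|_{V_t}$ is the Euclidean norm of $(\eps\theta,\theta^\top v_1,\dots,\theta^\top v_{t-1})$. So \eqref{eq:certified} and the Riesz representation give numbers $K_{st}$ and a vector $z_t\in\R^d$ with
\[
\theta^\top Bv_t=\sum_{s<t}K_{st}\,\theta^\top v_s+\eps\,\theta^\top z_t\quad(\theta\in W),
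\qquad\sum_{s<t}K_{st}^2+\|z_t\|^2\le\frac{b^2}N .
\]
The resulting matrix $K$ is strictly upper triangular, and $\|K\|_F^2\le2b^2\tau\kappa(g)H$. For $\xi\in\mathcal Y_\lambda$ we have $\xi^\top B=\lambda\xi^\top$, and so
\[
\|\xi^\top X(\lambda I-K)\|\le\eps b\sqrt{n/N}\,\|\xi\|\le\eps H\|\xi\| .
\]
Let $h$ be the minimum of $\|\xi^\top X\|$ over all nonzero eigenvalues $\lambda$ and unit vectors $\xi\in\mathcal Y_\lambda$. Suppose $h>0$. For each $\lambda$, the rows $\xi^\top X$ with $\xi\in\mathcal Y_\lambda$ then form a space of dimension $g(\lambda)$. So $\lambda I-K$ has $g(\lambda)$ singular values not exceeding $\eps H/h$. Lemma \ref{lem:carleman} gives
\[
2\kappa(g)\Big(\log\frac h{\eps H}-1\Big)\le2b^2\tau\kappa(g)H+d^2 .
\]
Thus $h\le CHe^{-(1-b^2\tau)H}$, and this also holds if $h=0$. Let $\xi\in\mathcal Y_\lambda$ attain the minimum. By \eqref{eq:certified}, for all $t\le n$,
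\[
|\lambda|\,|\xi^\top x_t|=|\xi^\top Bx_t|\le b\|\xi\|_{V_t}\le b(\eps+h).
\]
Since $b^2\tau<\tau'$, we get $|\xi^\top x_t|\le e^{-(1-\tau')H}$ for large $H$. \qed

\subsection{Completing the proof of Theorem \ref{thm:main}}\label{app:complete}

Take a policy that solves the learning problem in $T^*$ rounds, and extend it as follows. In round $T^*+j$, for $j=1,\dots,d$, play $(1-\alpha)re_j$ if it lies in $\Dh$, and play $0$ otherwise. Afterwards play $0$. The extended policy is $\delta$-safe.

Under $\mu=0$, the safe set is all of $\Dc_0$. So with probability at least $1-\delta$, the policy plays all $d$ of these vectors. Every unit $\xi\in\C^d$ has a coordinate of modulus at least $d^{-1/2}$. Theorem \ref{thm:lower}(a) therefore forces $T^*+d>\tau\kappa_1(B)T_1$ eventually, for each $\tau<1$. That is,
\begin{equation}\label{eq:lower}
T^*\ge(\kappa_1(B)-o(1))T_1 .
\end{equation}
If $\log(1/\delta)/H\to\infty$, part (b) gives the same bound with $\kappa(B)$. For nilpotent $B$, both bounds are trivial. If the nonzero eigenvalues have one-dimensional eigenspaces, then $\kappa_1(B)=\kappa(B)$. Together with \eqref{eq:upper}, this proves Theorem \ref{thm:main}. \qed

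\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

(a) Use the ladder of Corollary \ref{cor:estimate} with $H'=H$, $\beta=\alpha/(2+2\|B\|)$ and a small tolerance $\gamma'$. It satisfies
\[
\sum_kw_k\le(2\kappa(B)+\gamma')H+C/\alpha^2,\qquad\|X\|_F\le C/\alpha .
\]
The regret of an exploration round is at most $|\mu^\top x^*|+\|x_t\|$. There are at most $n+N'\sum_kw_k$ such rounds, and over them
\[
\sum_t\|x_t\|\le n+N'\sum_k\sqrt{w_k}\,\|v_k\|
\le n+N'\Big(\gamma'\sum_kw_k+\frac{\|X\|_F^2}{\gamma'}\Big).
\]
We have $N'\sim N$, $n=o(T_1)$ and $|\mu^\top x^*|\le1$. For $\gamma'$ small enough, this gives the first two terms of the bound.

With probability at least $1-\delta$, the exploration phase is safe and \eqref{eq:accuracy} holds. Then $\Dh$ is safe and contains $(1-\alpha)x^*$, and it contains $x^*$ if $\Delta\ge\alpha c$. This gives the third term.

For the last term we use \cite[Theorem 3]{APS}. For subgaussian noise, with parameter and actions in the unit ball, it shows that linear UCB has regret at most $C\sqrt T\log(2T/\delta)$ against the best point of its decision set, with probability at least $1-\delta$.

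(b) Under $\mu$ every action is safe, so each round has nonnegative regret. Fix $\tau<1$. By Theorem \ref{thm:lower}(a), with probability $1-o(1)$ there is $\lambda$ such that $|\xi_\lambda^\top x_t|=o(1)$ throughout the first $\tau\kappa_1(B)T_1$ rounds. By compactness of $\Dc_0$, each of these rounds has regret at least $\chi(\mu)-o(1)$. Take $\tau$ close to $1$. \qed

\section{Proof of Theorem \ref{thm:moderate}}\label{app:moderate}

The two general inequalities are \eqref{eq:upper} and \eqref{eq:lower}. Assume $\log(1/\delta)=o(H)$. By \eqref{eq:accuracy}, it suffices to estimate $B^\top\mu$ safely to within $\alpha c/2$ in $(\kappa_1(B)+o(1))T_1$ rounds. We do so with failure probability $3\delta$. Replacing $\delta$ by $\delta/3$ does not change the asymptotics.

We use the following simulation. Suppose $BJ=J\widetilde B$. Then playing $Jx$ has the same loss and constraint value as playing $x$ in the problem with parameter $J^\top\mu$ and matrix $\widetilde B$. If $\|J\|\le C$, then $Jx\in\Dc_0$ whenever $\|x\|\le r/C$.

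\paragraph{One random direction.} Draw $y$ uniformly from the unit sphere. With probability at least $1-\delta$,
\begin{equation}\label{eq:anti}
\|B^\top\mu\|\le C\,|\mu^\top By|/\delta .
\end{equation}
Let $\widetilde B$ be the companion matrix of the minimal polynomial of $B$, of degree $k$. Put $J=[y,By,\dots,B^{k-1}y]$. Then $BJ=J\widetilde B$ and $\|J\|\le C$. The matrix $\widetilde B$ has the same eigenvalues as $B$, each with a one-dimensional eigenspace, so $\kappa(\widetilde B)=\kappa_1(B)$.

Apply Corollary \ref{cor:estimate} to the simulated problem, with norm bound $CS$. In $(\kappa_1(B)+o(1))T_1$ rounds, it safely gives an estimate $\hat s$ of $\mu^\top By=(J^\top\mu)^\top\widetilde Be_1$ with error at most $c$, except with probability $\delta$. Assume that this succeeds and that \eqref{eq:anti} holds.

\paragraph{The case $|\hat s|\le Hc$.} By \eqref{eq:anti}, $\|B^\top\mu\|\le S':=C(H+1)c/\delta$. Use the simulation with $J=\widetilde B=B$, whose parameter is $B^\top\mu$. We have $\log(S'/c)=O(\log H+\log(1/\delta))=o(H)$. So Corollary \ref{cor:estimate} estimates $B^\top\mu$ to within $\alpha c/2$ in $o(T_1)$ rounds.

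\paragraph{The case $|\hat s|>Hc$.} The action $x_0=-\operatorname{sign}(\hat s)\,ry/2$ satisfies $\mu^\top Bx_0\le-c'$, where $c'=r(H-1)c/2$. Simulate an action $x$ with $\|x\|\le r/2$ by playing $x_0+x$ and $x_0$ and subtracting the losses. The simulated noise is $\sqrt2\sigma$-subgaussian, and both plays are safe if $\mu^\top Bx\le c'$.

Apply Corollary \ref{cor:estimate} with threshold $c'$, with $H'=H$, and with $\beta=\alpha c/(2\|B\|c')$, which is of order $1/H$. This gives \eqref{eq:accuracy} in $O(H+N)=o(T_1)$ rounds.

In either case the second stage fails with conditional probability at most $\delta$. This completes the proof. \qed

\end{document}
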